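# The oracle property of the nonnegative hierarchical lasso: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Xie and Yang (2019) says that the nonnegative hierarchical lasso has the oracle property in group selection when the number of covariates diverges. We give a short proof. Deleting and doubling a fitted group shows that each selected group pays a fixed minimum penalty, and a comparison with the true coefficients bounds the total paid by the null groups. The ratio bounds the expected number of false selections. This argument needs no stationarity equations and no preliminary rate of convergence. It allows overlapping groups and works under a weaker tuning condition, which is sharp for uncorrelated errors.

The same count applies in ultra high dimension. There several of the published assertions fail as stated, so we prove corrected versions and give counterexamples.

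**Keywords and phrases:** Nonnegative hierarchical lasso, Group bridge, Oracle property, Group selection, Oracle inequality.

## 1. INTRODUCTION

We study the linear model

$$y=X\beta^*+\epsilon,\qquad \beta^*\ge 0, \tag{1}$$

with a nonzero deterministic $n\times p$ design $X=(X_1,\dots,X_p)$. The predictors form groups $A_1,\dots,A_J$, which cover $\{1,\dots,p\}$ and may overlap. The aim is to discard the groups on which $\beta^*$ vanishes, and to estimate the other coefficients as well as if those groups were known.

Concave penalties are a standard tool for this. Knight and Fu [10] derived limit laws for bridge estimators, and Huang et al. [8] allowed $p$ to diverge. Huang et al. [9] introduced the group bridge and proved its group selection consistency. Zhou and Zhu [14] obtained a selection consistent local solution of the hierarchical lasso, which is the group bridge with exponent $1/2$. Xie and Yang [12] added nonnegativity constraints and established the oracle property for the global minimizer [12, Theorems 3.1 and 3.2]. Their selection proof follows [9]. It first proves an $l_2$ rate, then combines the Karush–Kuhn–Tucker (KKT) equations with a comparison against a truncated estimator, and finally inserts the rate into a chain of norm inequalities.

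Our ingredients have other precedents. Chen et al. [3] used second-order optimality conditions to bound the nonzero entries of a bridge solution from below. Lemma 2.1 is a finite-difference version of their bound for groups. Chen et al. [2] divided the objective value by such a bound to control the total support size, and Fan and Lv [5] used a thresholding property to count false signs. Keeping the penalty of the null coefficients in the basic inequality is standard for the lasso, as in Bickel et al. [1]. For related results on concave penalties, see Zhang and Zhang [13] and Hu et al. [7]. The term "oracle property" is due to Fan and Li [4].

Our contribution is to show that counting only the null groups gives the whole selection theorem of [12] in a few lines, with a finite-sample bound and a sharp tuning condition. The limit law then follows from one further comparison. We also repair the high-dimensional results of [12]. No result of the papers above is used in the proofs.

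Section 2 defines the estimator and states the only lemma. Section 3.1 contains the oracle property, and Section 3.2 treats $p\gg n$. Section 4 concludes, and the Appendix contains the proofs.

## 2. NONNEGATIVE HIERARCHICAL LASSO

Write $s_j(\beta)=\|\beta_{A_j}\|_1^{1/2}$. For $\lambda>0$, the estimator $\hat\beta$ is any measurable choice of global minimizer of

$$L(\beta)=\frac12\|y-X\beta\|_2^2+\tau\sum_{j=1}^J s_j(\beta),\qquad \beta\ge0,\quad \tau=2\sqrt\lambda. \tag{2}$$

This is criterion (5) of [12]. A minimizer exists because $L$ is continuous and coercive. Put $D=\max_k\|X_k\|_2$.

**Lemma 2.1.** *For every $y$, each group with $\hat\beta_{A_j}\ne0$ satisfies $s_j(\hat\beta)^3\ge \tau/(2D^2)$. Equivalently,*

$$\tau s_j(\hat\beta)\ge 2(\lambda/D)^{2/3}. \tag{3}$$

We also record that, because $a-b=(a^2-b^2)/(a+b)$,

$$s_j(\beta)-s_j(\beta')\le \frac{\|(\beta-\beta')_{A_j}\|_1}{s_j(\beta)}\qquad\text{whenever } s_j(\beta)>0. \tag{4}$$

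## 3. ASYMPTOTIC PROPERTIES

### 3.1 Oracle properties when the number of variables diverges

Order the groups so that $\beta^*_{A_j}\neq0$ exactly for $j\le J_1$, and call the others null. Let $B_1=\bigcup_{j\le J_1}A_j$, $B_2=B_1^c$ and $\Delta=\hat\beta-\beta^*$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $C^n=X^TX/n$. Define

$$C_n^*=\max_k\#\{j:k\in A_j\},\qquad \eta^2=\sum_{j\le J_1}\frac{|A_j|}{\|\beta^*_{A_j}\|_1},\qquad m_0=\min_{j\le J_1}s_j(\beta^*).$$

The number of falsely selected groups is

$$\mathrm{FP}=\#\{j>J_1:\hat\beta_{A_j}\ne0\}.$$

If $\mathrm{FP}=0$, then $\hat\beta_{B_2}=0$. The conditions of [12] are:

**(A1)** $\mathbb E\epsilon=0$ and $\mathbb E\epsilon\epsilon^T=\sigma^2I$.

**(A2)** $\lambda_{\min}>0$, $C_n^*=O(1)$, and $\lambda\eta^2/(n\lambda_{\min})\le\sigma^2pM_n$ with $M_n=O(1)$.

**(A3)** $\lambda(\lambda_{\min}/p)^{3/2}/(\sqrt n\,\lambda_{\max}^2)\to\infty$.

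**Theorem 3.1.** *Under (A1) and (A2),*

$$\mathbb P(\hat\beta_{B_2}\ne0)\le\mathbb E(\mathrm{FP})\le\frac{1+4C_n^*M_n}{2}\,\sigma^2p\,\Big(\frac D\lambda\Big)^{2/3}. \tag{5}$$

*Hence $\mathbb P(\hat\beta_{B_2}=0)\to1$ whenever $\lambda/(Dp^{3/2})\to\infty$, and in particular under (A3).*

For the limit law, let $X(1)$ consist of the columns indexed by $B_1$. Let $Z$ be the set of coordinates of $B_1$ that also lie in a null group. For disjoint groups, $Z$ is empty. Define the closed convex cone

$$K=\{u\in\mathbb R^{B_1}: u_k\ge0\text{ if }\beta_k^*=0,\ \ u_k=0\text{ if }k\in Z\}.$$

**Theorem 3.2.** *Assume (A1), and let $B_1,\beta^*_{B_1},J_1$ and $Z$ be fixed. Suppose that $C_n^*$, $\lambda_{\max}$ and $1/\lambda_{\min}$ are bounded, that $\lambda/n\to0$ and $\lambda/(p^{3/2}\sqrt n)\to\infty$, and that*

$$C_{11}^n=\frac{X(1)^TX(1)}n\to C_{11},\qquad W_n=\frac{X(1)^T\epsilon}{\sqrt n}\to_D W\sim N(0,\sigma^2C_{11}).$$

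*Then*

$$\sqrt n(\hat\beta_{B_1}-\beta^*_{B_1})\to_D U=\arg\min_{u\in K}\Big\{\frac12u^TC_{11}u-u^TW\Big\}. \tag{6}$$

*On the event $\{k:\beta_k^*=U_k=0\}=S$ we have $U=G_SW$, where*

$$G_S=C_{11}^{-1}-C_{11}^{-1}H(H^TC_{11}^{-1}H)^{-1}H^TC_{11}^{-1},\qquad G_\emptyset=C_{11}^{-1},$$

*and the columns of $H$ are the coordinate vectors indexed by $S$. For each fixed $S$, $G_SW\sim N(0,\sigma^2G_S)$.*

**Remark 3.1.** These two theorems contain Theorems 3.1 and 3.2 of [12], with two clarifications.

- Condition (7) there is printed with $\lambda_{\min}=O(1)$. It is used to deduce (A2) and (A3), so the intended meaning is that $\lambda_{\min}$ stays away from zero.
- The limit there is the case $Z=\emptyset$. If $Z\neq\emptyset$, the extra constraints in $K$ are forced by (5).

**Remark 3.2.** The condition $\lambda/(Dp^{3/2})\to\infty$ improves on (A3) by a factor of at least $(\lambda_{\max}/\lambda_{\min})^{3/2}$. It cannot be weakened under (A1) and (A2), as the following example shows.

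Take an orthonormal basis $f_1,\dots,f_n$, singleton groups, and $X_k=Df_k$ for $k\le p$, where $2\le p\le n$. Let $\beta^*=(\beta_1^*,0,\dots,0)$, with $\beta_1^*$ large enough for (A2). Set

$$\epsilon=\sigma\sqrt p\,\xi f_\nu+\sigma\sum_{i>p}\xi_if_i,$$

where $\xi,\xi_i$ are standard normal, $\nu$ is uniform on $\{1,\dots,p\}$, and all are independent. Then (A1) holds and (2) separates over coordinates. For a null coordinate put $z=f_k^T\epsilon$. The value $\beta_k=z/D$ beats $\beta_k=0$ once $z^3>16\lambda/D$. Therefore

$$\mathbb P(\hat\beta_{B_2}\neq0)\ge\tfrac12\,\mathbb P\{\sigma^3\xi^3>16\lambda/(Dp^{3/2})\}.$$

### 3.2 Oracle inequalities and consistency in high dimension

Now put $\tau=n\lambda_n$, so that $L/n$ is criterion (12) of [12]. Let $d=D^2/n$, $p_{\max}=\max_j|A_j|$ and $C^n_{A_j}=X_{A_j}^TX_{A_j}/n$. Let $|||\cdot|||$ be the spectral norm and $M(\hat\beta)$ the number of nonzero coordinates of $\hat\beta$. We take $J_1\ge1$.

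The following conditions come from [12], where (B0) accompanies the criterion.

**(B0)** $s_j(\beta^*)\le m_2$ and $s_j(\hat\beta)\le m_2$ for all $j$, where $m_2$ is a constant.

**(B1)** For some $\kappa>0$, possibly depending on $n$, we have $\|X\delta\|_2\ge\kappa\sqrt n\|\delta_{B_1}\|_1$ whenever $\sum_{j>J_1}s_j(\delta)\le3\sum_{j\le J_1}s_j(\delta)$.

**(B2)** $\epsilon\sim N(0,\sigma^2I)$.

**(B3)** $J\to\infty$ and $\log J=O(n^{a_1})$, where $0<a_1<1$.

**(B4)** $C_n^*=O(1)$ and $p_{\max}=O(n^{a_2})$, where $0\le a_2<1$.

**(B5)** $\lambda_{\max}=O(n^{a_3})$, where $0<a_3<\min(1-a_1,1-a_2)$.

**Theorem 3.3.** *Assume (B1) and (B2). Let $\gamma>1$ and*

$$\lambda_n^2\ge\frac{4\sigma^2m_2^2}{n}\max_j\big\{\operatorname{tr}C^n_{A_j}+4\gamma\,|||C^n_{A_j}|||\log J\big\}. \tag{7}$$

*Put $r=(9J_1C_n^*\lambda_n^2/\kappa^4)^{1/3}$. With probability at least $1-2J^{1-\gamma}$, (B0) implies*

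$$\frac{\|X\Delta\|_2^2}{n}\le\kappa^2r^2,\qquad \|\Delta_{B_1}\|_1\le r, \tag{8}$$

$$\|\Delta\|_1\le(1+9J_1C_n^*)r,\qquad M(\hat\beta)\le\frac{47m_2^2\lambda_{\max}\kappa^2r^2}{\lambda_n^2}. \tag{9}$$

**Theorem 3.4.** *Let $B_1,\beta^*_{B_1},J_1$ be fixed. Assume (B1)–(B5), and that (B0) holds with probability tending to one. For $A\ge5/2$ set*

$$\ell=p_{\max}+A\log J,\qquad \lambda_n=4\sqrt2\,\hat\sigma m_2\sqrt{\lambda_{\max}\ell/n},\qquad \rho=\lambda_n/\kappa^2,$$

*where $\mathbb P(\hat\sigma\ge\sigma/2)\to1$. Then:*

*(i) $\mathbb P(\hat\beta_{B_2}=0)\to1$, provided that $d\lambda_n^2/\kappa^6\to_p0$;*

*(ii) $\|\Delta\|_1=O_p(\min\{\rho,\rho^{2/3}\})$.*

If $\hat\sigma=O_p(1)$, then (B3)–(B5) give $\lambda_n\to_p0$. The proviso in (i) then holds for standardized columns with $\kappa$ bounded away from zero.

**Remark 3.3.** Condition (7) is weaker than condition (15) of [12]. The bounds (8) imply inequality (19) there, and also (18) for disjoint groups. The other assertions of Theorems 3.3 and 3.4 of [12] are false as printed:

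- **(a)** With overlap, the prediction bound $3^{4/3}J_1^{2/3}C_n^{*1/3}\lambda_n^{4/3}\kappa^{-2/3}$ can fail.
- **(b)** The bound $\|\Delta\|_1\le16r$ for disjoint groups lacks a factor of order $J_1$.
- **(c)** For disjoint groups, the printed bound on $M(\hat\beta)$ has $4(1-\lambda_n/m_1)^{-2}$ in place of our $47$. Here $m_1$ is a lower bound on $\max_js_j$. That bound can fail. We do not claim that $47$ is optimal.
- **(d)** Under (B0)–(B5) alone, both selection consistency and the rate $\|\Delta\|_1=O_p((\ell/n)^{1/3})$ can fail, even with $\hat\sigma=\sigma$ and constant $\kappa$.

The counterexamples close the Appendix.

## 4. CONCLUDING REMARKS

Under (A1) and (A2), selection consistency comes down to comparing two numbers. Each selected group pays at least $2(\lambda/D)^{2/3}$, while the null groups together pay $O(p)$ in expectation. The first number does not depend on the response, so no control of the fitted residual is needed.

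Like the arguments of [12], ours concern global minimizers. The high-dimensional results also retain the a priori bound (B0), which the oracle property of Section 3.1 does not need.

## APPENDIX: PROOFS OF THEOREMS

**Proof of Lemma 2.1.** Let $v$ equal $\hat\beta$ on $A_j$ and zero elsewhere, and let $s=s_j(\hat\beta)>0$. Both $\hat\beta+v$ and $\hat\beta-v$ are nonnegative. Along $v$, the second difference of the loss is $\|Xv\|_2^2$, and that of $s_j$ is $(\sqrt2-2)s\le-s/2$. Every other $s_i$ is concave on the nonnegative orthant, so its second difference is at most zero. Since $\|Xv\|_2\le D\|v\|_1=Ds^2$,

$$0\le L(\hat\beta+v)+L(\hat\beta-v)-2L(\hat\beta)\le D^2s^4-\tau s/2.\qquad\square$$

**Proof of Theorem 3.1.** By (4) and the Cauchy–Schwarz inequality,

$$\tau\sum_{j\le J_1}\{s_j(\beta^*)-s_j(\hat\beta)\}\le\tau\eta\sqrt{C_n^*}\,\|\Delta\|_2\le b\|X\Delta\|_2,\qquad b^2=\frac{4\lambda\eta^2C_n^*}{n\lambda_{\min}}.$$

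Let $\Pi$ be the orthogonal projection onto the column space of $X$. Lemma 2.1 and $L(\hat\beta)\le L(\beta^*)$ give

$$2(\lambda/D)^{2/3}\,\mathrm{FP}\le\tau\sum_{j>J_1}s_j(\hat\beta)\le(\|\Pi\epsilon\|_2+b)\|X\Delta\|_2-\tfrac12\|X\Delta\|_2^2\le\|\Pi\epsilon\|_2^2+b^2.$$

Now take expectations. Since $\mathbb E\|\Pi\epsilon\|_2^2=\sigma^2p$ by (A1) and $b^2\le4C_n^*M_n\sigma^2p$ by (A2), we obtain (5). Finally, $D^2\le n\lambda_{\max}$ and $\lambda_{\min}\le\lambda_{\max}$, so $\lambda/(Dp^{3/2})$ is at least the quantity in (A3). $\square$

**Proof of Theorem 3.2.** We compare $\hat\beta$ with the minimizer of the quadratic part of $L$, a familiar device (cf. Hjort and Pollard [6]). For positive definite $C$, let $u(C,w)$ minimize $\frac12u^TCu-u^Tw$ on $K$. It satisfies

$$(Cu-w)^T(z-u)\ge0\qquad(z\in K). \tag{10}$$

Adding the instances of (10) for $u=u(C,w)$ and $u'=u(C',w')$, each tested at the other, gives

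$$\lambda_{\min}(C')\|u'-u\|_2\le\|w'-w\|_2+\|(C'-C)u\|_2.$$

Thus $u(\cdot,\cdot)$ is continuous, and $u_n=u(C_{11}^n,W_n)\to_DU$.

Put $\hat u=\sqrt n\Delta_{B_1}$ and $\beta^\circ=\beta^*+u_n/\sqrt n$, with $u_n$ extended by zero to $B_2$. The hypotheses imply (A2) and (A3), and $u_n=O_p(1)$. So, with probability tending to one, $\mathrm{FP}=0$, $\beta^\circ\ge0$, and $s_j(\beta^\circ)\ge m_0/2$ for $j\le J_1$.

On this event $\hat u\in K$, and both $\hat\beta$ and $\beta^\circ$ vanish on the null groups. Using (10), then $L(\hat\beta)\le L(\beta^\circ)$ and (4), we get

$$\frac{\lambda_{\min}}2\|\hat u-u_n\|_2^2\le\frac12\|y-X\hat\beta\|_2^2-\frac12\|y-X\beta^\circ\|_2^2\le\frac{2\tau J_1}{m_0\sqrt n}\|\hat u-u_n\|_1.$$

Since $|B_1|$ is fixed and $\tau/\sqrt n\to0$, it follows that $\hat u-u_n\to_p0$. This proves (6).

On the event indexed by $S$, the point $U$ is a local minimizer of the quadratic on the subspace $H^Tu=0$. Hence $C_{11}U-W=H\mu$ for some $\mu$, and $H^TU=0$. Solving gives $U=G_SW$. The covariance follows from $G_SC_{11}G_S=G_S$. $\square$

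**Proof of Theorem 3.3.** Define the event

$$E=\{\|X^T\epsilon\|_\infty/n\le\lambda_n/(2\sqrt2m_2)\}.$$

Let $k\in A_j$ with $X_k\neq0$. The bound $\mathbb P(|N(0,1)|>t)\le e^{-t^2/2}$, condition (7) and $e^{-z}\le1/(2z)$ show that coordinate $k$ violates $E$ with probability at most

$$J^{-\gamma}\exp\Big(-\frac{\operatorname{tr}C^n_{A_j}}{4C^n_{kk}}\Big)\le2J^{-\gamma}\frac{C^n_{kk}}{\operatorname{tr}C^n_{A_j}}.$$

Summing over $k$ and $j$ gives $\mathbb P(E^c)\le2J^{1-\gamma}$.

The rest of the proof uses only $E$, (B0) and (B1). Write

$$q=\frac{\|X\Delta\|_2^2}{n},\quad x=\|\Delta_{B_1}\|_1,\quad P_1=\sum_{j\le J_1}s_j(\Delta),\quad P_0=\sum_{j>J_1}s_j(\Delta).$$

By (B0), $\|\Delta_{A_j}\|_1\le\sqrt2m_2s_j(\Delta)$, so $\epsilon^TX\Delta/n\le\lambda_n(P_0+P_1)/2$. Then $L(\hat\beta)\le L(\beta^*)$ and the subadditivity of $s_j$ give

$$q+\lambda_nP_0\le3\lambda_nP_1.$$

Thus (B1) applies to $\Delta$. As $P_1^2\le J_1C_n^*x$, we get

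$$\kappa^2x^2\le q\le3\lambda_n(J_1C_n^*x)^{1/2},$$

which yields (8). Also $\|\Delta\|_1\le x+P_0^2\le(1+9J_1C_n^*)x$.

If $\hat\beta_k>0$, differentiating in $\beta_k$ gives $X_k^T(\epsilon-X\Delta)/n\ge\lambda_n/(2m_2)$. On $E$ this forces $|(C^n\Delta)_k|\ge(1-2^{-1/2})\lambda_n/(2m_2)$. Square and sum over such $k$. Since $\|C^n\Delta\|_2^2\le\lambda_{\max}q$ and $4(1-2^{-1/2})^{-2}<47$, this completes (9). $\square$

**Proof of Theorem 3.4.** When $\hat\sigma\ge\sigma/2$, the threshold in $E$ is at least $\sigma\sqrt{\lambda_{\max}\ell/n}$. Hence

$$\mathbb P(E^c)\le Jp_{\max}e^{-\ell/2}+o(1)\le J^{1-A/2}+o(1)\to0.$$

Work on $E$ under (B0), with the notation of the preceding proof. We have

$$\epsilon^TX\Delta/n\le\lambda_nx/(2\sqrt2m_2)+\lambda_nP_0/2.$$

Insert this in $L(\hat\beta)\le L(\beta^*)$, and apply (4) to the non-null groups. Put $c=2C_n^*/m_0$, which is bounded. Since $m_0\le m_2$,

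$$\kappa^2x^2+\lambda_nP_0\le q+\lambda_nP_0\le2c\lambda_nx.$$

So $x\le2c\rho$ and $P_0\le c^2\rho$. Lemma 2.1 now gives

$$\mathrm{FP}\le(2d/\lambda_n)^{1/3}P_0\le c^2(2d\lambda_n^2/\kappa^6)^{1/3}.$$

As FP is an integer, (i) follows. For (ii), use $\|\Delta\|_1\le2c\rho+c^4\rho^2$ when $\rho\le1$, and (9) when $\rho>1$. $\square$

**Proof of Remark 3.3.** Below, $f_1,f_2,\dots$ are orthonormal vectors.

In (a) and (b) we take $\lambda_n=1$ and compute with $\epsilon=0$. By coercivity, minimizers stay bounded as $\epsilon\to0$ and accumulate only at noiseless minimizers. Each violation therefore persists with probability close to one for small $\sigma$. For such $\sigma$, (B0) and the tuning condition of [12] also hold, with a large fixed $m_2$ and $\gamma=3$.

We use the fact that, for $a\le1$, the function $\frac12(a-t)^2+\sqrt t$ on $t\ge0$ is minimized only at zero. This holds because $\sqrt t-t+t^2/2>0$ for $t>0$.

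(a) Let $C^n=I_2$ and $\beta^*=(N^{2/3},2)$. Take $N$ copies of the group $\{1\}$ and one group $\{2\}$. Rescaling the fact above gives $\hat\beta_1=0$, so $\|X\Delta\|_2^2/n\ge N^{4/3}$. Here $\kappa^2=1/2$, $J_1=N+1$ and $C_n^*=N$, so the printed bound is $O(N)$.

(b) Take $N+1$ singleton groups and $\beta^*=(1,\dots,1,0)$. Let $X_j=\sqrt nf_j$ for $j\le N$, and

$$X_{N+1}=100N^{-2}\sqrt n\,(f_1+\dots+f_N+\sqrt Nf_{N+1}).$$

Since $(a+t)^2+t^2\ge a^2/2$, (B1) holds with $\kappa^2=1/(2N)$. Thus $r=O(N)$.

Put $t=100N^{-2}\beta_{N+1}$. For each $t\ge0$ the optimal $\beta_1,\dots,\beta_N$ are zero, which leaves

$$L/n=N\big(\tfrac12-t+t^2+\sqrt t/10\big).$$

This is at least $N/3$ for $t\le1/6$, and less than $N/3$ at $t=1/2$. Hence $\|\Delta\|_1>N^2/600$.

(c) In example (b) with small $\sigma$, multiply $X$, $\epsilon$ and $\sigma$ by $h$, and $\lambda_n$ by $h^2$. The hypotheses are preserved, and $\hat\beta\ne0$ is unchanged. So is $\lambda_{\max}\kappa^2r^2/\lambda_n^2$. The printed bound contains the factor $(1-h^2/m_1)^{-2}$, so it falls below one as $h\to\infty$.

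(d) Take $J=\lceil e^{n^{1/4}}\rceil$ singleton groups, $\beta^*=(1,0,\dots,0)$, $\hat\sigma=\sigma=1$ and $m_2=2$. Let $X_1=\sqrt nf_1$ and $X_2=n^{3/4}(f_1+f_2)$, and let the other columns vanish. Then (B1)–(B5) hold with $\kappa^2=1/2$ and $(a_1,a_2,a_3)=(1/4,0,1/2)$. Also $\lambda_n\asymp n^{-1/8}$.

The coefficients of the zero columns are estimated as zero. Put $t=n^{1/4}\beta_2$ and $z_i=f_i^T\epsilon/\sqrt n=O_p(n^{-1/2})$. Up to a constant, $L/n$ equals

$$\tfrac12(1+z_1-\beta_1-t)^2+\tfrac12(z_2-t)^2+\lambda_n\big(\sqrt{\beta_1}+n^{-1/8}\sqrt t\big).$$

Comparison with $\beta^*$ shows that $\hat\beta_1\to_p1$ and $\hat t\to_p0$. So (B0) holds with probability tending to one. Differentiating in $\beta_1$ gives

$$1+z_1-\hat\beta_1-\hat t=(\tfrac12+o_p(1))\lambda_n.$$

Since $\hat t\ge0$, we get $\|\Delta\|_1\ge(\frac12+o_p(1))\lambda_n$. This is of larger order than $(\ell/n)^{1/3}\asymp n^{-1/4}$.

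Finally, on the event $\hat t=0$, raising $t$ to $\lambda_n/4$ lowers the loss in $L/n$ by $(1/16+o_p(1))\lambda_n^2$. It raises the penalty by only $o(\lambda_n^2)$. Therefore $\mathbb P(\hat\beta_{B_2}=0)\to0$. $\square$
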